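# APPROXIMATELY CONVEX SETS AND THE THEOREMS OF WHITNEY, NASH AND KELLER

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study compact subsets of a Banach space which are intrinsically approximately convex in the sense of Ngai and Penot. If such a set has finite topological dimension $n$, it is bi-Lipschitz equivalent to a set of the same class in $\mathbb R^{2n+1}$. The equivalence can be chosen to preserve the lengths of all paths if and only if the norm is Euclidean on the span of each tangent cone, as is always the case in a Hilbert space. We also show that a compact set of this class is a Hilbert cube manifold if and only if none of its tangent cones is a finite dimensional linear subspace.

*2020 Mathematics Subject Classification.* 49J52, 30L05, 46B85, 57N20.

*Key words and phrases.* Approximately convex set, subsmooth set, tangent cone, isometric embedding, Hilbert cube.

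## 1. Introduction

Approximate convexity gathers convex sets and $C^1$ submanifolds in a single class. Ngai and Penot [17] introduced its intrinsic form and related it to the monotonicity properties of normals studied in [3] and, under the name of subsmoothness, in [1]. Their work is motivated by the expectation that the class inherits good properties from its models. They confirm this for first order notions, such as the subdifferentials of the distance function.

Here we ask whether the structure theorems of the two models are inherited too. A compact $C^1$ manifold of dimension $n$ embeds in $\mathbb R^{2n+1}$ by Whitney's theorem [24], and it does so isometrically by the theorem of Nash and Kuiper [16], [11]. An infinite dimensional compact convex subset of a Banach space is homeomorphic to the Hilbert cube by Keller's theorem [10].

We extend these three results to compact intrinsically approximately convex subsets $E$ of an arbitrary Banach space. Our main result is Theorem 5.1. If $\dim E=n<\infty$, then $E$ has a bi-Lipschitz embedding in $\mathbb R^{2n+1}$ whose image is again intrinsically approximately convex. This embedding can be made length preserving exactly when the norm is Euclidean on the span of each tangent cone. Theorem 6.1 determines, also in terms of tangent cones, when $E$ is a Hilbert cube manifold.

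The sets in question may be pinched along arbitrary closed sets, and infinitely many independent tangent directions may accumulate at one point. As a consequence, it can happen that no $C^1$ map from the ambient space to a Euclidean space is bi-Lipschitz on $E$ (Example 4.2). In particular, the generic linear projections of [8] do not suffice. Nor can one appeal to the doubling property alone, since the problem of Lang and Plaut [12] has a negative answer, even for compact subsets of Hilbert space [18]. Length preserving maps of singular spaces into Euclidean spaces are constructed in [19], [13], [15], but they need not be bi-Lipschitz, and no regularity of their images is asserted. For the structure of the smaller class of sets of positive reach we refer to [20].

Our proof rests on the following observation. When one looks at $E$ near a point at smaller and smaller scales, a direction which has become visible remains visible. New directions thus appear at most $n$ times, and we accommodate each of them while $E$ is still thin in that direction. We borrow stopping functions from David and Semmes [4], and a quantitative general position argument from Donaldson [5]. Colored Whitney coverings have served for bi-Lipschitz embeddings in [21]; see also [6] for collapsed manifolds. The last step uses the Nash–Kuiper theorem itself.

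The notion we study is the following one, where $d_E$ is the distance function to $E$.

**Definition 1.1** ([17, Def. 4.1]). A subset $E$ of a Banach space is *intrinsically approximately convex* if, given $\overline x\in E$ and $\varepsilon>0$, the inequality
$$d_E((1-t)x+ty)\le\varepsilon t(1-t)\|x-y\|$$
holds for all $t\in[0,1]$ and all $x,y\in E$ close enough to $\overline x$.

## 2. Preliminaries

Throughout, $E$ is a nonempty compact intrinsically approximately convex subset of a real Banach space $X$, and $B(x,r)$ is a closed ball. A *modulus* is a continuous concave nondecreasing function $\mathbb R_+\to\mathbb R_+$ which vanishes only at $0$. By compactness and symmetry, our assumption amounts to the existence of a modulus $\omega$ such that
$$d_E(x+t(y-x))\le t\|y-x\|\,\omega(\|y-x\|)\qquad(x,y\in E,\ t\in[0,1]).\tag{2.1}$$

The *tangent cone* $T(E,x)$ is the set of limits of sequences $(y_k-x)/t_k$ with $y_k\in E$ and $t_k\to0_+$. Its closed linear span is denoted by $T_x$. The *gap* between two subspaces is the Hausdorff distance between their unit balls. The letter $C$ denotes constants which may change from line to line.

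The first lemma is a quantitative form of the familiar tangential regularity of these sets (compare [1] and [17, Cor. 4.6]).

**Lemma 2.1.** *For $x\in E$, the cone $T(E,x)$ is convex, and the following assertions hold.*

(a) *$d(y-x,T(E,x))\le4\|y-x\|\,\omega(\|y-x\|)$ for all $y\in E$.*

(b) *If $v\in T(E,x)$, then $d_E(y+sv)/s\to0$ and $d(v,T(E,y))\to0$ as $y\to x$ in $E$ and $s\to0_+$.*

*Proof.* (a) Let $r:=\|y-x\|>0$. We may assume $\omega(r)\le1/4$. Set $t_0:=r$ and $v_0:=(y-x)/r$, and choose $t_k\downarrow0$ with $\omega(2t_k)\le2^{-k}\omega(r)$ for $k\ge1$. Relation (2.1) gives inductively vectors $v_k$ of norm at most $2$ such that $x+t_kv_k\in E$ and
$$\|v_{k+1}-v_k\|\le\|v_k\|\,\omega(t_k\|v_k\|)\le2^{1-k}\omega(r).$$
Their limit belongs to $T(E,x)$ and is within $4\omega(r)$ of $v_0$.

(b) Given $\varepsilon\in(0,1)$, choose $p\in E$ and $t>0$ with $\|(p-x)/t-v\|<\varepsilon$ and $(\|v\|+1)\omega(\|p-x\|)<\varepsilon$. These inequalities persist when $x$ is replaced by a nearby point $y\in E$. It remains to apply (2.1) and (a) to $y$ and $p$.

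Finally, if $v,v'\in T(E,x)$, there are points of $E$ within $o(s)$ of $x+sv$ and $x+sv'$. By (2.1) their midpoint is within $o(s)$ of $E$. Thus $(v+v')/2\in T(E,x)$. □

The iteration in the next proof is due to Michael [14].

**Lemma 2.2.** *There is a continuous map $R$ from a neighborhood of $E$ onto $E$ such that $\|R(w)-w\|\le4d_E(w)$.*

*Proof.* Let $w$ belong to the convex hull of a subset of $E$ of diameter at most $r$, and let $p$ be a nearest point to $w$ in $E$. Lemma 2.1 gives $v\in T(E,p)$ with $\|v-(w-p)\|\le Cr\omega(r)$. As $t\to0_+$,
$$d_E(w)\le\|p+tv-w\|+o(t)\le(1-t)d_E(w)+Ctr\omega(r)+o(t).$$
Hence $d_E(w)\le Cr\omega(r)$.

Let $W:=\{0<d_E<\delta\}$, with $\delta$ small. Suppose that $f:W\to X$ is continuous and that $d_E\circ f<h:=2^{1-k}d_E$ for some $k\ge0$. A partition of unity gives a continuous $g$ such that $g(w)$ is a convex combination of points of $E\cap B(f(w),h(w))$. Then $\|g-f\|\le h$, and $d_E\circ g<h/2$ by the preceding estimate. Iterate, starting from the identity, and extend the limit by the identity on $E$. □

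## 3. Dimension of approximately convex sets

As for convex sets, the covering dimension $\dim E$ can be read from the tangent cones.

**Proposition 3.1.** *One has $\dim E=\sup_{x\in E}\dim T_x$. Suppose that this number $n$ is finite. Then, for $\varepsilon\in(0,1)$, all sufficiently small $r$ and all $x\in E$, the set $E\cap B(x,r)$ has an $\varepsilon r$-net with at most $C_n\varepsilon^{-n}$ points, where $C_n$ depends only on $n$. The upper box dimension of $E$ is $n$.*

*Proof.* Let $\Delta$ be the simplex spanned by $0$ and $k$ independent vectors of $T(E,x)$, and let $P$ be a continuous linear projection onto its span. The maps $v\mapsto P(R(x+sv)-x)/s$ converge uniformly on $\Delta$ to the identity as $s\to0_+$. By Brouwer's theorem, for small $s$, the map $y\mapsto P(y-x)/s$ on $E$ cannot be uniformly approximated by continuous maps omitting the barycenter of $\Delta$. Hence $\dim E\ge k$ by [9, Thm VI.1].

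Conversely, suppose that $\dim T_x\le n$ for all $x$. By Lemma 2.1(a), $E\cap B(x,r)$ lies within $4r\omega(r)$ of $x+T_x$, which gives the nets. Iterating this covering estimate and letting $\varepsilon\to0$, we see that the upper box dimension is at most $n$. Then $\dim E\le n$. □

From here to the end of Section 5 we assume that $1\le n:=\dim E<\infty$. We fix $r_0>0$, sufficiently small in terms of $n$ and $\omega$. Our next aim is to locate the scales at which new directions appear.

Set
$$\operatorname{vol}(v_1,\dots,v_k):=\sup\{|\det(\langle e_a,v_b\rangle)|:\ e_1,\dots,e_k\in X^*,\ \|e_a\|\le1\}.$$
This function is symmetric and Lipschitzian on bounded sets. If $h_b$ is the distance from $v_b$ to the span of $v_1,\dots,v_{b-1}$, then
$$h_1\cdots h_k\le\operatorname{vol}(v_1,\dots,v_k)\le k!\,h_1\cdots h_k.\tag{3.1}$$
For $x\in E$ and $0<r\le r_0$, let
$$K(x,r):=\{(p-q)/r:\ p,q\in E\cap B(x,r)\},$$
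and let $V_k(x,r)$ be the supremum of $\operatorname{vol}$ on $K(x,r)^k$.

Suppose that $y\in E\cap B(x,r)$ and $0<s\le r$. Applying (2.1) with $t=s/(4r)$ to the segments from $y$ to $p$ and to $q$, we get
$$K(x,r)\subset4K(y,s)+B(0,8\omega(r)),\qquad V_k(x,r)\le C\big(V_k(y,s)+\omega(r)\big).\tag{3.2}$$

Put $\theta:=\omega^{1/(3^n+1)}$ and $\tau_k:=\theta^{3^{k-1}}$, so that $\tau_{k+1}=\tau_k^3$. For $0\le j\le n$, define
$$\delta_j(x):=\inf\{\|x-y\|+s:\ y\in E,\ 0<s\le r_0,\ V_{j+1}(y,s)\le\tau_{j+1}(s)\},$$
$$\ell_j:=\min(r_0,\delta_0,\dots,\delta_j),$$
with $\inf\emptyset=+\infty$. The functions $\ell_0\ge\dots\ge\ell_n$ are $1$-Lipschitzian on $E$. Lemma 2.1(a) gives $V_{n+1}(x,r)\le C\omega(r)\le\tau_{n+1}(r)$ for $r\le r_0$. Hence $\ell_n=0$.

For $1\le j\le n$, we say that $(x,r)$ is *$j$-flat* if $\ell_j(x)<r<\ell_{j-1}(x)$.

**Lemma 3.2.** *With each $j$-flat pair $(x,r)$ one can associate a $j$-dimensional subspace $L(x,r)$ of $X$ in such a way that:*

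(a) *every vector of $K(x,r)$ is within $C\theta(r)$ of $L(x,r)$;*

(b) *if $(y,s)$ is $j$-flat, $\|x-y\|\le r$ and $s\le r$, the gap between $L(x,r)$ and $L(y,s)$ is at most $C\theta(r)$;*

(c) *every unit vector of $L(x,r)$ is within $C\theta(r)$ of $T_x$.*

*Proof.* Let $\tau:=\tau_j(r)$. Since $r<\delta_{j-1}(x)$, there are $v_1,\dots,v_j\in K(x,r)$ with $\operatorname{vol}(v_1,\dots,v_j)>\tau$. Let $L(x,r)$ be their span. Since $\delta_j(x)<r$, relation (3.2) gives $V_{j+1}(x,r)\le C\tau^3$. By (3.1), $K(x,r)$ lies within $C\tau^2$ of $L(x,r)$. This proves (a).

In the situation of (b), the same estimate at $(y,s)$ and (3.2) show that each $v_b$ is within $C\tau^2$ of $L(y,s)$. By (3.1), the coordinates of a unit vector of $L(x,r)$ in the basis $(v_b)$ are bounded by $C/\tau$. Such a vector is therefore within $C\tau\le C\theta(r)$ of $L(y,s)$. As both spaces have dimension $j$, (b) follows. Assertion (c) is obtained in the same way from Lemma 2.1(a). □

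## 4. Uniform differentiability

We need a class of maps which is larger than $C^1$ and still preserves intrinsic approximate convexity.

**Definition 4.1.** A bounded map $F:E\to\mathbb R^N$ is *uniformly differentiable* if there is a bounded family of linear operators $F'(x):X\to\mathbb R^N$, $x\in E$, such that
$$F(y)-F(x)-F'(x)(y-x)=o(\|y-x\|)$$
uniformly for $x,y\in E$.

Such a map is Lipschitzian. We do not require $F'$ to be continuous, for the following reason.

**Example 4.2.** Let $(e_k)_{k\ge0}$ be an orthonormal sequence in a Hilbert space. Let $h_k(t)$ be the square of the distance from $t$ to $\mathbb R\setminus(2^{-k},2^{1-k})$, and let
$$E:=\{te_0+se_k:\ k\ge1,\ 0\le t\le1,\ 0\le s\le h_k(t)\}.$$
This compact set has dimension $2$. It satisfies (2.1) with $\omega(r)=2r$. For two points with the same $k$ this follows from the concavity of $h_k(t)-t^2$. In the remaining case, one first replaces $y$ by its projection on $\mathbb Re_0$, which moves it by at most $\|x-y\|^2$. If $\Phi$ is a $C^1$ map into some $\mathbb R^N$, then $D\Phi(0)e_k\to0$, so that $\Phi$ is not bi-Lipschitz on $E$.

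**Lemma 4.3.** *If $F$ is uniformly differentiable and bi-Lipschitz, then $F(E)$ is intrinsically approximately convex.*

*Proof.* Let $z$ be a nearest point in $E$ to $x+t(y-x)$. By (2.1), uniformly as $\|y-x\|\to0$,
$$F(z)-F(x)=tF'(x)(y-x)+o(1)t\|y-x\|=t(F(y)-F(x))+o(1)t\|y-x\|.$$
Since $F^{-1}$ is Lipschitzian, $F(E)$ satisfies (2.1) for some modulus. □

We shall construct such maps with partitions of unity. Let $\rho:E\to[0,r_0]$ be $(1/100)$-Lipschitzian, and put $S:=\{\rho=0\}$, $\Omega:=E\setminus S$. Choose a maximal family $(z_i)$ in $\Omega$ such that $\|z_i-z_k\|\ge(r_i+r_k)/4$ for $i\ne k$, where $r_i:=\rho(z_i)$. The balls $B_i:=B(z_i,r_i)$ cover $\Omega$. If the enlarged balls $10B_i$ and $10B_k$ meet, then $r_i\le2r_k$. By Proposition 3.1, the indices can be divided into a number of *colors* depending only on $n$, so that the balls $10B_i$ of each color are disjoint.

No smoothness of the norm is needed to obtain bump functions. Norming the points of an $r_i/8$-net, we find a bounded number of unit functionals $e_a$ such that
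$$\max_a\langle e_a,y-z_i\rangle\ge\|y-z_i\|-r_i/4\qquad(y\in E\cap4B_i).$$
Fix a smooth $\zeta:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,5/4]$ and to $0$ on $[3/2,\infty)$. Set
$$\psi_i(y):=\prod_a\zeta(\langle e_a,y-z_i\rangle/r_i)\quad(y\in3B_i),$$
and $\psi_i:=0$ elsewhere. Then $\psi_i=1$ on $\frac54B_i$, and $\psi_i$ vanishes within $r_i/4$ of $E\setminus2B_i$. For $x\in\Omega$, the functions $\psi_i$ and $\varphi_i:=\psi_i/\sum_k\psi_k$ are smooth on $B(x,\rho(x)/8)$. There, their derivatives of order $m\le2$ are bounded by $C\rho(x)^{-m}$, with $C$ depending only on $n$. We call these data a *system of scale $\rho$*.

**Lemma 4.4.** *Let $F$ be uniformly differentiable. Let $(A_i)$ be a bounded family of operators such that $A_i-F'(z_i)$ tends to $0$ uniformly on $K(z_i,3r_i)$ as $r_i\to0$. Define*
$$\widehat F(y):=\sum_i\varphi_i(y)\big(F(z_i)+A_i(y-z_i)\big)$$
*near $\Omega$, and $\widehat F:=F$ on $S$. Then $\widehat F$ is uniformly differentiable, with $\widehat F'=D\widehat F$ on $\Omega$. One has $\|D^2\widehat F\|\le C/\rho(x)$ on $B(x,\rho(x)/8)$ and, uniformly on $\Omega$ as $\rho\to0$,*
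$$\widehat F-F=o(\rho),\qquad D\widehat F=\sum_i\varphi_iA_i+o(1).\tag{4.1}$$
*If $F=0$ and $F'=0$, the same holds with $\psi_i$ in place of $\varphi_i$.*

*Proof.* The $i$-th affine map differs from $F$ by $O(r_i)$ on $E\cap3B_i$, and by $o(r_i)$ as $r_i\to0$. Since $\sum\varphi_i=1$, differentiation gives (4.1), the boundedness of $D\widehat F$ and the bound on $D^2\widehat F$. The relation $\sum\varphi_i=1$ is not needed when $F=0$. At a point $x\in S$ one can take $\widehat F'(x)=F'(x)$, because $\rho(y)\le\|y-x\|$.

Let $x\in\Omega$ and fix $\varepsilon\in(0,1/8)$. If $\|y-x\|\le s:=\varepsilon\rho(x)$, the Taylor remainder is at most $C\varepsilon\|y-x\|$. Consider now pairs with $s<\|y-x\|\to0$, and set $v:=(y-x)/\|y-x\|$. By (4.1),
$$(\widehat F(y)-\widehat F(x))/\|y-x\|=F'(x)v+o(1).$$
By (2.1) there is $p\in E$ with $(p-x)/s=v+o(1)$. If $\varphi_i(x)\neq0$, then $x,p\in3B_i$, so that
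$$A_iv=(F(p)-F(x))/s+o(1)=F'(x)v+o(1).$$
Thus $D\widehat F(x)v=F'(x)v+o(1)$. As $\varepsilon$ is arbitrary, the proof is complete. □

## 5. Approximately convex sets and embeddings

We can now state the main result. The norm is said to be *Euclidean* on a subspace if it satisfies the parallelogram law there.

**Theorem 5.1.** *Let $E$ be a compact intrinsically approximately convex subset of a Banach space, with $\dim E=n<\infty$. Then there is a bi-Lipschitz map of $E$ onto an intrinsically approximately convex subset of $\mathbb R^{2n+1}$. Moreover, the following assertions are equivalent:*

(a) *the norm is Euclidean on $T_x$ for each $x\in E$;*

(b) *there is such a map $F$ for which $|F(x)-F(y)|/\|x-y\|\to1$ uniformly as $\|x-y\|\to0$;*

(c) *there is a homeomorphism of $E$ onto an intrinsically approximately convex subset of some Euclidean space which preserves the lengths of all paths.*

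If $n=0$, then $E$ is finite by Proposition 3.1 and Lemma 2.1(a), so we keep the assumption $n\ge1$. We speak of the *Euclidean case* when (a) holds. Most of the work lies in the following immersion result.

**Proposition 5.2.** *There exist a uniformly differentiable map $F:E\to\mathbb R^{2n}$, a continuous family $(|\cdot|_x)_{x\in E}$ of Euclidean norms on $\mathbb R^{2n}$ and $c>0$ such that*
$$\liminf_k\frac{|F(y_k)-F(x_k)|_{x_k}}{\|y_k-x_k\|}\ge c\tag{5.1}$$
*whenever $x_k,y_k\in E$ and $0<\|y_k-x_k\|\to0$. In the Euclidean case one can require that these quotients tend to $1$.*

*Proof.* Let $(H_j)$ be the same statement, restricted to sequences with $\ell_j(x_k)=O(\|y_k-x_k\|)$. For $j=0$ there are no such sequences. Indeed, if $r_k$ is a large fixed multiple of $\|y_k-x_k\|$, then $V_1(x_k,r_k)$ is bounded below, while (3.2) would make it tend to $0$. So $(H_0)$ holds with $F=0$. Since $\ell_n=0$, it suffices to deduce $(H_j)$ from $(H_{j-1})$ for $1\le j\le n$.

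Let $F$, $|\cdot|_x$ and $c$ satisfy $(H_{j-1})$. Put
$$\ell:=\ell_{j-1},\qquad S:=\{\ell=0\},\qquad\Omega:=E\setminus S.$$
We say "flat" for "$j$-flat". In Steps 1 to 3, the symbol $o$ refers to uniform convergence as $\ell\to0$.

We shall use three systems, with scales $\rho\le\ell/100$ vanishing exactly on $S$. In each of them, call an index $i$ flat if $(z_i,3r_i)$ is flat. In that case put $L_i:=L(z_i,3r_i)$, and choose a projection $P_i$ of $X$ onto $L_i$ of norm at most $n$. Lemma 3.2(b) yields the following fact.

$(*)$ *If $(x,r)$ is flat, $r\le\rho(x)/2$ and $x\in2B_i$, then $i$ is flat, and the gap between $L(x,r)$ and $L_i$ is at most $C\theta(r_i)$.*

*Step 1: smoothing.* Take a system of scale $\rho_1:=\ell/100$. We claim that there are $c'>0$ and operators $A_i$ as in Lemma 4.4 such that, for flat $i$ and unit $v\in L_i$,
$$|A_iv|_{z_i}\ge c'-o(1),\quad\text{and}\quad|A_iv|_{z_i}=1+o(1)\ \text{ in the Euclidean case}.\tag{5.2}$$
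For the other indices we take $A_i:=F'(z_i)$. It suffices to find such operators along a subsequence of any sequence of flat indices with $r_i\to0$, provided that $c'$ and the bound on $\|A_i\|$ do not depend on the sequence.

Passing to a subsequence, we identify the $L_i$ with a fixed normed space $L$ by isomorphisms whose norms and inverse norms tend to $1$. We may assume that $z_i\to z$, that $F'(z_i)|_{L_i}\to A$, and that the sets
$$P_i\big((E\cap3B_i)-z_i\big)/(3r_i)$$
converge in the Hausdorff metric to a set $\Sigma$. By Lemma 3.2(a), $P_i$ moves the points of $K(z_i,3r_i)$ by $o(1)$. By (2.1), $\Sigma$ is convex, and it contains $0$.

Two distinct points of $\Sigma$ come from pairs of points of $E$ whose distance is comparable to $r_i$, hence to $\ell$. Thus $(H_{j-1})$ gives $|Av|_z\ge c\|v\|$ on $\Sigma-\Sigma$. By convexity, this holds on the span $V$ of $\Sigma$. Choose a projection of $L$ onto $V$ of norm at most $n$, and send its kernel into the orthogonal complement of $A(V)$ with distortion at most $n$. This extends $A|_V$ to an injective map on $L$, with upper and lower bounds depending only on $n$, $c$ and the bounds for $F'$ and the norms $|\cdot|_x$. In the Euclidean case, $L$ is Euclidean by Lemma 3.2(c) and $A|_V$ is an isometry, so we take an isometric extension. Composing the extension with $P_i$ proves the claim.

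Let $F_0:=\widehat F$ be given by Lemma 4.4. For $x\in\Omega$, define a quadratic seminorm on $X$ by
$$q_x(v)^2:=\sum_i\varphi_i(x)|A_iv|_x^2.$$
There is a modulus $\sigma\le1$ with the following properties, in which we write $\ell$ for $\ell(x)$ and $\sigma$ for $\sigma(\ell(x))$. First, $\theta(t)=O(\sigma(t)^{10})$ on $[0,r_0]$. Next, for $x\in\Omega$, $y,y'\in E\cap B(x,\rho_1(x)/2)$ and unit $v\in X$,
$$|DF_0(x)v|_x\le q_x(v)+O(\sigma^{10}),\qquad|DF_0(x)(y-y')|_x=q_x(y-y')+O(\sigma^{10}\ell),\tag{5.3}$$
$$|\cdot|_y=(1+O(\sigma^{10}))|\cdot|_x,\qquad q_y(v)^2=q_x(v)^2+O(\sigma^{10}+\|y-x\|/\ell).\tag{5.4}$$
Finally, if $(x,r)$ is flat, $r\le\rho_1(x)/2$ and $v$ is a unit vector of $L(x,r)$, then
$$q_x(v)\ge c'-O(\sigma^{10}),\quad\text{and}\quad q_x(v)=1+O(\sigma^{10})\ \text{ in the Euclidean case}.\tag{5.5}$$

To see this, it is enough to check these relations with a bounded $o(1)$ in place of $O(\sigma^{10})$, and then to let $\sigma$ tend to $0$ slowly. The first part of (5.3) follows from (4.1) and the Cauchy–Schwarz inequality. The second holds because $A_i(y-y')=F(y)-F(y')+o(\ell)$ whenever $\varphi_i(x)\ne0$. Relation (5.4) follows from uniform continuity and the bounds on $D\varphi_i$. Relation (5.5) follows from (5.2) and $(*)$.

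*Step 2: general position.* Averaging the $A_i$ may have destroyed their injectivity. To restore it, take a system of scale $\rho_2:=a\sigma^2\ell$, where $a>0$ is a small constant. This function is $3a$-Lipschitzian, by concavity of $\sigma$. Put $\sigma_i:=\sigma(\ell(z_i))$; these numbers are comparable for neighboring balls. We construct
$$G(y)=\sum_{i\text{ flat}}\psi_i(y)\Lambda_i(y-z_i),\qquad\|\Lambda_i\|\le C\sigma_i,$$
such that, for flat $i$,
$$|(DF_0(z_i)+DG(x))v|\ge\gamma\sigma_i\|v\|\qquad(x\in E\cap B_i,\ v\in L_i).\tag{5.6}$$
In this construction, $\gamma>0$ and all the constants depend only on $n$. For every partial sum, $DG$ is bounded by $C\sigma_i$ and is $(C\sigma_i/r_i)$-Lipschitzian on $E\cap B_i$.

We add the terms one color at a time. Suppose that (5.6) holds, with some $\gamma$, for the current sum $G$ and the colors already treated. For each flat $i$ of the next color, take $\Lambda_i=\lambda\sigma_iMP_i$. Here $M$ is a $2n\times j$ matrix with entries in $[-1,1]$, acting on $L_i$ through an Auerbach basis. We fix $\lambda\in(0,1]$ so small that the previous inequalities remain true with $\gamma/2$, whatever the matrices are.

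On $B_i$ we have $\psi_i=1$, and the other terms of this color vanish. So we have to bound from below the least singular value of the matrix
$$\sigma_i^{-1}(DF_0(z_i)+DG(x))|_{L_i}+\lambda M.$$
If this value is at most $\varepsilon<\lambda$, then some column is within $\sqrt j\,\varepsilon$ of the span of the others. For fixed $x$, Fubini's theorem shows that this happens for a proportion of matrices $M$ which is at most
$$C(\varepsilon/\lambda)^{2n-j+1}\le C(\varepsilon/\lambda)^{n+1}.$$
If $a$ is small, Proposition 3.1 gives $C\varepsilon^{-n}$ points of $E\cap B_i$ at which the values of our matrix approximate all its values within $\varepsilon/2$. Choose $\varepsilon$ so that $C\varepsilon\lambda^{-n-1}<1$. Then some $M$ gives a least singular value at least $\varepsilon/2$ on all of $E\cap B_i$. Since the number of colors is bounded, this proves (5.6).

Set $F_1:=F_0+G$. It is uniformly differentiable by Lemma 4.4. On $B_i$ one has $\|DF_0-DF_0(z_i)\|\le Ca\sigma_i^2$. Moreover, $\sup_{0<t\le r_0}\theta(at)/\sigma(t)\to0$ as $a\to0$. By (5.6) and $(*)$, we can therefore fix $a$ so that
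$$|DF_1(x)v|\ge\gamma'\sigma\|v\|\quad\text{if $(x,r)$ is flat, }r\le\rho_2(x)/2,\ v\in L(x,r),\tag{5.7}$$
with $\gamma'>0$. From now on, constants may depend on $a$. We have $DG=O(\sigma)$ and $D^2F_1=O(1/(\sigma\ell))$.

*Step 3: stretching the new directions.* Let $(x,r)$ be as in (5.7), with $\ell(x)$ small. Consider the map between Euclidean spaces
$$J:=DF_1(x)|_{L(x,r)}:(L(x,r),q_x)\to(\mathbb R^{2n},|\cdot|_x).$$
By (5.3), (5.5) and (5.7), its singular values lie in $[\sigma/C,\,1+C\sigma]$. Let $U:=J(J^*J)^{-1/2}$ be the isometric factor in its polar decomposition. We want to replace $J$ by $U$.

Take a system of scale $\rho_3:=a\sigma^5\ell/10$. For flat $i$ with $\ell(z_i)$ small, let $J_i,U_i$ correspond to $(z_i,3r_i)$, and set $M_i:=(U_i-J_i)P_i$. Set $M_i:=0$ for the other indices. These operators are bounded but need not be small. However, they are small on $K(z_i,3r_i)$.

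Indeed, let $v\in K(z_i,3r_i)$ and $w:=P_iv$. By Lemma 3.2(a), the second part of (5.3) and the bound on $DG$,
$$|J_iw|_{z_i}=q_{z_i}(w)+O(\sigma).$$
Since $(1-h)^2\le1-h^2+O(\sigma)$ for $0\le h\le1+C\sigma$, we get
$$|M_iv|_{z_i}^2\le q_{z_i}(w)^2-|J_iw|_{z_i}^2+O(\sigma)=O(\sigma).$$
Thus Lemma 4.4 applies to
$$H(y):=\sum_i\varphi_i(y)M_i(y-z_i).$$
This map is uniformly differentiable, $H=o(\rho_3)$, and $DH=\sum\varphi_iM_i+o(1)$.

Suppose that $(x,r)$ is flat, $r\le\rho_3(x)/2$ and $x\in2B_i$. Identify $L(x,r)$ with $L_i$ by $P_i$. By $(*)$, (5.4) and the bound on $D^2F_1$, the maps $J$ and $J_i$ differ by $O(\sigma^4)$, and so do the scalar products involved. The inverse square root is $C\sigma^{-3}$-Lipschitzian on symmetric matrices bounded below by $\sigma^2/C$. Hence $U-U_i=O(\sigma)$, and
$$DH(x)=U-J+o(1)\quad\text{on }L(x,r).\tag{5.8}$$

Let $\chi$ be the sum of those functions $\varphi_i$ of the *first* system for which $r_i\le t$, with $\chi:=1$ on $S$. Here $t>0$ is a small constant. Then $\chi=1$ near $S$, $\chi=0$ where $\ell\ge200t$, and $\|D\chi\|\le C/\ell$. Set
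$$F_2:=F_1+\chi H.$$
This map is uniformly differentiable, with derivative $DF_2$ on $\Omega$. It equals $F$ on $S$, and $F_2-F=o(\ell)$.

For $(x,r)$ as in (5.8), with $\ell(x)\le300t$, we have
$$DF_2(x)=(1-\chi)J+\chi(U+o(1))+O(\sigma^5)\quad\text{on }L(x,r).\tag{5.9}$$
The singular values of $(1-\chi)J+\chi U$ are at least $(1-\chi)\sigma/C+\chi$. So, if $t$ is small enough, $DF_2(x)$ is injective on $L(x,r)$. For $\ell(x)>300t$ the same conclusion follows from (5.7).

*Step 4: conclusion.* Let $Z:=\{x\in\Omega:\ell_j(x)=0\}$. For $x\in Z$, all the pairs $(x,r)$ with $0<r<\ell(x)$ are flat. By Lemma 3.2(b), $L(x,r)$ converges as $r\to0$ to a $j$-dimensional subspace $L(x)$, which depends continuously on $x\in Z$. By Lemma 3.2(c), $L(x)\subset T_x$.

The bounds of Step 3 do not depend on $r$, so that $DF_2(x)$ is injective on $L(x)$. By (5.9) and (5.5), it is uniformly injective near $S$. By compactness, it is uniformly injective on all of $Z$.

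In the Euclidean case we also change the norms. For $x\in Z$, set
$$\big(|DF_2(x)v+w|'_x\big)^2:=\|v\|^2+|w|_x^2,$$
where $v\in L(x)$ and $w$ is orthogonal to $DF_2(x)L(x)$ for $|\cdot|_x$. On $S$, set $|\cdot|'_x:=|\cdot|_x$. By (5.9) and (5.5), this family is continuous on the closed set $S\cup Z=\{\ell_j=0\}$. Since scalar products form a convex set, it extends continuously to $E$. In the general case we keep $|\cdot|'_x:=|\cdot|_x$.

We check $(H_j)$ for $F_2$ and these norms. Let $s_k:=\|y_k-x_k\|\to0$ and $\ell_j(x_k)=O(s_k)$. It suffices to consider subsequences along which $x_k\to x$ and either $\ell(x_k)=O(s_k)$ or $s_k=o(\ell(x_k))$.

If $\ell(x_k)=O(s_k)$, then $x\in S$ and $F_2-F=o(s_k)$ at $x_k$ and $y_k$. So $(H_{j-1})$ applies.

Suppose that $s_k=o(\ell(x_k))$. If $t_k$ is a large fixed multiple of $s_k$, then $(x_k,t_k)$ is eventually flat. The unit vector $v_k:=(y_k-x_k)/s_k$ is within $o(1)$ of $L(x_k,t_k)$. If $x\in\Omega$, then $x\in Z$, $L(x_k,t_k)\to L(x)$, and
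$$(F_2(y_k)-F_2(x_k))/s_k=DF_2(x)v_k+o(1).$$
The conclusion follows from the properties of $DF_2(x)$ on $L(x)$.

If $x\in S$, it suffices by (5.5) to show that
$$|F_2(y_k)-F_2(x_k)|_{x_k}/s_k=q_{x_k}(v_k)+o(1).$$
When $t_k\le\rho_3(x_k)/2$, this follows from uniform differentiability and (5.9), since $\chi=1$ near $S$. Otherwise $s_k\ge\sigma^5\ell/C$ at $x_k$. Then $H=o(s_k)$ at $x_k$ and $y_k$, and the difference quotient of $F_1$ is $DF_0(x_k)v_k+o(1)$. The second part of (5.3) gives the result. □

We shall use two classical results.

- *Whitney's extension theorem* [23]. Let $\nu$ be a continuous vector field on a compact set $Y\subset\mathbb R^m$, with $\langle\nu(p),p'-p\rangle=o(|p'-p|)$ uniformly on $Y$. Then some $C^1$ function on $\mathbb R^m$ vanishes on $Y$ and has gradient $\nu$ there.
- *The Nash–Kuiper theorem* ([16], [11]; see also [7, 2.4.9]). Let a compact $C^1$ hypersurface of $\mathbb R^m$, possibly with boundary, be endowed with any continuous Riemannian metric. Then it has an isometric $C^1$ embedding in $\mathbb R^m$.

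*Proof of Theorem 5.1.* Let $F$ be given by Proposition 5.2. There are $c,\delta>0$ such that $|F(x)-F(y)|\ge c\|x-y\|$ when $\|x-y\|\le2\delta$. We first remove the double points.

Take a smooth function $\beta\ge0$ on $\mathbb R^{2n}$, with $\beta(0)=1$ and support in the open ball of radius $c\delta$. For $z\in E$, set $u_z(x):=\beta(F(x)-F(z))$ on $E\cap B(z,2\delta)$, and $u_z:=0$ elsewhere. This function vanishes when $\|x-z\|\ge\delta$, and it is locally a smooth function of $F$. Finitely many sets $\{u_z>0\}$ cover $E$. The corresponding functions form a Lipschitzian map $u:E\to\mathbb R^p$, and $|u(x)-u(y)|$ is bounded below on
$$\Gamma:=\{(x,y)\in E\times E:\|x-y\|\ge2\delta\}.$$

For a linear map $\Lambda:\mathbb R^p\to\mathbb R^{2n+1}$, put $\Phi:=(F,0)+\Lambda u$. By Proposition 3.1, $\Gamma$ is covered by $o(\varepsilon^{-2n-1})$ subsets of diameter at most $\varepsilon$. For each of them, the maps $\Lambda$ of norm at most $1$ for which $\Phi(x)=\Phi(y)$ at some pair of the subset have measure $O(\varepsilon^{2n+1})$. Hence almost every small $\Lambda$ makes $\Phi$ bi-Lipschitz. For such a $\Lambda$,
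$$\Phi(y)-\Phi(x)=I_x(F(y)-F(x))+o(\|y-x\|)\tag{5.10}$$
uniformly, where $I_x:\mathbb R^{2n}\to\mathbb R^{2n+1}$ is linear, continuous in $x$ and close to the standard inclusion. Thus $\Phi$ is uniformly differentiable, and Lemma 4.3 proves the first assertion.

(a)⇒(b) Let $\nu(\Phi(x))$ be the unit normal to the range of $I_x$ with positive last coordinate. By (5.10) and Whitney's theorem, $\Phi(E)$ is contained in the interior of a compact $C^1$ hypersurface $Y$, possibly with boundary, whose tangent space at $\Phi(x)$ is the range of $I_x$. Give the tangent vector $I_xw$ the length $|w|_x$, and extend this to a continuous Riemannian metric on $Y$.

Let $\Theta:Y\to\mathbb R^{2n+1}$ be an isometric $C^1$ embedding. Then $\Theta\circ\Phi$ is bi-Lipschitz and uniformly differentiable, and
$$|\Theta(\Phi(y))-\Theta(\Phi(x))|=|F(y)-F(x)|_x+o(\|y-x\|)=(1+o(1))\|y-x\|.$$
Its image is intrinsically approximately convex by Lemma 4.3.

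(b)⇒(c) follows from the definition of length.

(c)⇒(a) Let $x,y\in E$, with $\eta:=\omega(\|x-y\|)<1$, and let $t\in(0,1)$. Starting from $x_0:=x$, let $x_{k+1}$ be a nearest point in $E$ to $x_k+t(y-x_k)$. This step has length at most $t(1+\eta)\|y-x_k\|$, and it decreases the distance to $y$ by at least $t(1-\eta)\|y-x_k\|$. Letting $t\to0$ and using Ascoli's theorem, we obtain a path in $E$ from $x$ to $y$ of length at most $\|x-y\|(1+\eta)/(1-\eta)$.

The same holds in the image of the homeomorphism $f$ given by (c). Therefore $|f(x)-f(y)|/\|x-y\|\to1$ uniformly as $\|x-y\|\to0$. Along an ultrafilter converging to $0_+$, the maps
$$v\mapsto\big(f(R(x+sv))-f(x)\big)/s$$
thus converge to an isometric embedding of the convex cone $T(E,x)$ in a Euclidean space. By strict convexity of that space, this embedding is affine. Hence the norm is Euclidean on $T(E,x)-T(E,x)=T_x$. □

**Corollary 5.3.** *Every compact intrinsically approximately convex subset of a Hilbert space, of finite dimension $n$, can be mapped onto an intrinsically approximately convex subset of $\mathbb R^{2n+1}$ by a bi-Lipschitz map which preserves the lengths of all paths.*

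**Remark 5.4.** When $n$ is a power of $2$, the real projective space of dimension $n$ does not embed in $\mathbb R^{2n-1}$. For these $n$, the dimension in Theorem 5.1 is thus within one of the best possible. We do not know whether $2n$ always suffices.

## 6. Approximately convex sets and the Hilbert cube

We now drop the assumption that $E$ is finite dimensional. A *Hilbert cube manifold* is a separable metrizable space locally homeomorphic to open subsets of $Q:=[0,1]^{\mathbb N}$.

We use Toruńczyk's characterization [22]. A compact absolute neighborhood retract is a Hilbert cube manifold if and only if, for every $p$, any two continuous maps from $[0,1]^p$ into it can be uniformly approximated by continuous maps with disjoint images.

**Theorem 6.1.** *For a nonempty compact intrinsically approximately convex subset $E$ of a Banach space, the following assertions are equivalent:*

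(a) *$E$ is a Hilbert cube manifold;*

(b) *no tangent cone $T(E,x)$, $x\in E$, is a finite dimensional linear subspace.*

*Proof.* By Lemma 2.2, $E$ is an absolute neighborhood retract. All maps below are continuous.

(a)⇒(b) Suppose that $T(E,x)=T_x$ is finite dimensional, and let $P$ be a linear projection onto it. By Lemma 2.1(a), $P(y-x)\ne0$ for $y\in E\setminus\{x\}$ near $x$. For small $s>0$, define $f(v):=R(x+sv)$ on the unit ball of $T_x$. If $g$ takes its values in $E$ and is close enough to $f$, then $P(g-x)/s$ is close to the identity, and it has a zero by Brouwer's theorem. So the image of every such $g$ contains $x$. This contradicts Toruńczyk's condition.

(b)⇒(a) Let $I:=[0,1]^p$. The sets $S_k:=\{x\in E:\dim T_x\le k\}$ are closed by Lemma 2.1(b). We first show, by induction from $S_{-1}=\emptyset$, that every map $f:I\to E$ can be approximated by maps avoiding $S_k$.

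Let $\dim T_x=k$, and let $v$ belong to the relative interior of $T(E,x)$. Choose $v_0,\dots,v_k\in T(E,x)$ such that the vectors $v_i-v$ are the vertices of a simplex of $T_x$ with $0$ in its interior. For $y\in E$ near $x$ and small $s>0$, put $z:=R(y+sv)$. By Lemmas 2.1 and 2.2, the vector $(R(y+sv_i)-z)/s$ is close both to $v_i-v$ and to $T(E,z)$. Hence a fixed projection onto $T_x$ maps the convex cone $T(E,z)$ onto $T_x$. If $z$ belonged to $S_k$, this projection would be injective on $T_z$, and we would have $T(E,z)=T_z$, contrary to (b).

Thus each point of $E\setminus S_{k-1}$ has an open neighborhood $W$ and a vector $v$ such that $R(y+sv)\notin S_k$ for all $y\in W$ and all small $s>0$. Outside $S_k$ one takes $v=0$. By induction we may assume that $f$ avoids $S_{k-1}$. Cover $I$ by finitely many closed sets, each mapped into such a neighborhood. Treat them in turn, replacing $f$ by $R(f+sv)$ with the corresponding $v$. If $s$ is small enough at each stage, the pieces already treated still avoid $S_k$, and the others stay in their neighborhoods. This completes the induction.

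Now let $m:=2p+1$ and $x\notin S_m$. There are $m+1$ independent vectors in $T(E,x)$. Choose a linear map $P:X\to\mathbb R^m$ which sends them to the vertices of a simplex with $0$ in its interior. Then $P$ has a continuous positively homogeneous right inverse $h:\mathbb R^m\to T(E,x)$. By Lemmas 2.1(b) and 2.2, $x$ has an open neighborhood $W$ in $E$ such that
$$|P(R(y+h(u))-y)-u|\le|u|/2\qquad(y\in W,\ u\text{ small}).\tag{6.1}$$
Also, $\|R(y+h(u))-y\|\le C|u|$ for all $y\in E$ and small $u$.

Suppose that $f:I\to E$ maps a closed set $A$ into $W$, and let $u:I\to\mathbb R^m$ be small. Starting from $f_0:=f$, define
$$f_{k+1}:=R(f_k+h\circ u_k),$$
where $u_k$ extends $(Pf+u-Pf_k)|_A$ to $I$ with the same supremum norm. By (6.1), these norms are at least halved at each step, and $f_k(A)$ stays in $W$. The limit $\tilde f$ is within $2C\sup|u|$ of $f$, and $P\tilde f=Pf+u$ on $A$.

Since $m>2p$, any two maps $I\to\mathbb R^m$ have arbitrarily small perturbations with disjoint images. Lifting them as above, we obtain the following. If $A,A'$ are closed and $f(A)\cup g(A')\subset W$, then arbitrarily small perturbations of $f$ and $g$ make $f(A)$ and $g(A')$ disjoint.

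Finally, let $f,g:I\to E$. We may assume that both avoid $S_m$. Cover $I\times I$ by finitely many closed products $A\times A'$ for which $f(A)$ and $g(A')$ are either disjoint or contained in one such $W$. Treating these products in turn, with sufficiently small perturbations, we obtain disjoint images. Toruńczyk's theorem gives (a). □

A compact contractible Hilbert cube manifold is homeomorphic to $Q$ (see [2]). We thus get the following statement, which for convex sets is Keller's theorem.

**Corollary 6.2.** *A nonempty compact intrinsically approximately convex subset of a Banach space is homeomorphic to the Hilbert cube if and only if it is contractible and none of its tangent cones is a finite dimensional linear subspace.*

## References

[1] D. Aussel, A. Daniilidis and L. Thibault, *Subsmooth sets: functional characterizations and related concepts*, Trans. Amer. Math. Soc. **357** (2005), 1275–1301.

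[2] T. A. Chapman, Lectures on Hilbert Cube Manifolds, CBMS Regional Conf. Ser. in Math. 28, Amer. Math. Soc., Providence, 1976.

[3] G. Colombo and V. Goncharov, *Variational inequalities and regularity properties of closed sets in Hilbert spaces*, J. Convex Anal. **8** (2001), 197–221.

[4] G. David and S. Semmes, Singular Integrals and Rectifiable Sets in $\mathbb R^n$, Astérisque 193, 1991.

[5] S. K. Donaldson, *Symplectic submanifolds and almost-complex geometry*, J. Differential Geom. **44** (1996), 666–705.

[6] S. Eriksson-Bique, *Quantitative bi-Lipschitz embeddings of bounded-curvature manifolds and orbifolds*, Geom. Topol. **22** (2018), 1961–2026.

[7] M. Gromov, Partial Differential Relations, Springer, Berlin, 1986.

[8] B. R. Hunt and V. Yu. Kaloshin, *Regularity of embeddings of infinite-dimensional fractal sets into finite-dimensional spaces*, Nonlinearity **12** (1999), 1263–1275.

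[9] W. Hurewicz and H. Wallman, Dimension Theory, Princeton Univ. Press, Princeton, 1941.

[10] O.-H. Keller, *Die Homoiomorphie der kompakten konvexen Mengen im Hilbertschen Raum*, Math. Ann. **105** (1931), 748–758.

[11] N. H. Kuiper, *On $C^1$-isometric imbeddings I, II*, Indag. Math. **17** (1955), 545–556, 683–689.

[12] U. Lang and C. Plaut, *Bilipschitz embeddings of metric spaces into space forms*, Geom. Dedicata **87** (2001), 285–307.

[13] E. Le Donne, *Lipschitz and path isometric embeddings of metric spaces*, Geom. Dedicata **166** (2013), 47–66.

[14] E. Michael, *Paraconvex sets*, Math. Scand. **7** (1959), 372–376.

[15] B. Minemyer, *Isometric embeddings of pro-Euclidean spaces*, Anal. Geom. Metr. Spaces **3** (2015), 317–324.

[16] J. Nash, *$C^1$ isometric imbeddings*, Ann. of Math. **60** (1954), 383–396.

[17] H. V. Ngai and J.-P. Penot, *Approximately convex sets*, J. Nonlinear Convex Anal. **8** (2007), 337–355.

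[18] OpenAI, *A doubling Hilbert subset with no finite-dimensional bi-Lipschitz embedding*, preprint, 2026, github.com/openai/math.

[19] A. Petrunin, *On intrinsic isometries to Euclidean space*, St. Petersburg Math. J. **22** (2011), 803–812.

[20] J. Rataj and L. Zajíček, *On the structure of sets with positive reach*, Math. Nachr. **290** (2017), 1806–1829.

[21] J. Seo, *A characterization of bi-Lipschitz embeddable metric spaces in terms of local bi-Lipschitz embeddability*, Math. Res. Lett. **18** (2011), 1179–1202.

[22] H. Toruńczyk, *On CE-images of the Hilbert cube and characterization of Q-manifolds*, Fund. Math. **106** (1980), 31–40.

[23] H. Whitney, *Analytic extensions of differentiable functions defined in closed sets*, Trans. Amer. Math. Soc. **36** (1934), 63–89.

[24] H. Whitney, *Differentiable manifolds*, Ann. of Math. **37** (1936), 645–680.
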